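# Boundedly many coordinatewise and linear transformations make random-walk Metropolis geometrically ergodic for every positive continuous density

Claude

*Autonomous unpublished manuscript*

## Abstract

Johnson and Geyer (2010) made the random-walk Metropolis algorithm geometrically ergodic for a class of exponentially light densities by transforming each coordinate separately. We determine the reach of this method for positive continuous densities on $\mathbb R^k$, $k\ge2$. Some coordinatewise transformation, not necessarily smooth, gives geometric ergodicity if and only if $\sum_i\Pr(B_i)^{1/k}$ is bounded over families of boxes $B_i$ whose projections on every axis are disjoint. This condition can fail. However, a composition of $O(k^4)$ smooth coordinatewise transformations, separated by linear maps that depend only on $k$, always succeeds. Such a composition can bring the target within a factor $e^{\varepsilon}$ of any other positive continuous density at every point of $\mathbb R^k$, and the number of layers depends neither on the densities nor on $\varepsilon$. This gives a spectral gap of order $1/k$, an order that no transformation can improve. The one-variable functions depend on the target, and we do not bound the cost of finding or evaluating them. We apply the results to multinomial logit regression.

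## 1 Introduction

A reversible, geometrically ergodic Markov chain obeys a central limit theorem for every square-integrable function. This is the usual justification for the standard errors of Markov chain Monte Carlo estimates. The random-walk Metropolis algorithm is often not geometrically ergodic, and Johnson and Geyer (2010) proposed to secure the property by a change of variable. If $\beta$ has the target density $\pi_\beta$, one runs the chain for the density $\pi_\gamma$ of $\gamma=h(\beta)$ and maps the output back. Their $h$ acts on each coordinate separately, so its inverse and Jacobian involve only functions of one variable. They proved that it works when $\pi_\beta$ has exponentially light tails and $\nabla\log\pi_\beta$ is bounded.

With functions of many variables, any density can be transformed to a normal one (Rosenblatt, 1952). We ask what can be done with functions of one variable. Throughout, $k\ge2$ and $\pi_\beta$ is positive and continuous on $\mathbb R^k$.

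Our first result settles the case of one transformation. Call a family of boxes *separated* if their projections on each coordinate axis are pairwise disjoint. Write $\pi(B)$ for the probability of $B$ under a density $\pi$, and set

$$\Lambda(\pi)=\sup\Big\{\sum_i\pi(B_i)^{1/k}: B_1,\dots,B_N\text{ separated boxes}\Big\}.\tag{1}$$

Theorem 2 shows that increasing homeomorphisms of the coordinates can produce geometric ergodicity exactly when $\Lambda(\pi_\beta)<\infty$. The condition fails for some simple hierarchical posteriors.

Our main result is that a bounded number of repetitions removes every such obstruction. Theorem 3 gives invertible matrices $A_1,\dots,A_L$, with $L=O(k^4)$, that depend only on $k$. For any $\pi_\beta$, any positive continuous density $g$ and any $\varepsilon>0$, there are smooth coordinatewise maps $G_1,\dots,G_L$ such that

$$h=G_L\circ A_L\circ\cdots\circ G_1\circ A_1\tag{2}$$

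satisfies $e^{-\varepsilon}\le\pi_\gamma/g\le e^{\varepsilon}$ on all of $\mathbb R^k$. No tail, curvature or differentiability condition is imposed. It follows that maps of the form (2) come arbitrarily close to the best spectral gap obtainable by any diffeomorphism (Theorem 4).

These are existence theorems. The functions we construct may grow or oscillate very rapidly, and they use detailed knowledge of the target.

Section 2 reviews earlier work and the facts we need. Section 3 defines the transformations and proves the results. Section 4 treats multinomial logit regression.

## 2 Conditions for Geometric Ergodicity

Jarner and Hansen (2000) proved geometric ergodicity for super-exponential densities that satisfy a curvature condition. Johnson and Geyer (2010, 2012) reduce other targets to that theorem, by coordinatewise and by isotropic maps respectively. Yang, Łatuszyński and Roberts (2024) and Brešar and Mijatović (2026) obtain uniform ergodicity by mapping to a sphere and to a ball. The hypotheses of all these transformation results imply that

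$$|\beta|^{k+b}\pi_\beta(\beta)\text{ is bounded for some }b>0.\tag{3}$$

Every positive continuous density satisfying (3) meets the criterion of Theorem 2. So do others, such as products of Cauchy densities.

Compositions like (2) were introduced for density estimation under the name Gaussianization (Chen and Gopinath, 2000). Meng et al. (2020) proved that they approximate distributions weakly as the number of layers grows. For coupling flows, whose layers contain functions of many variables, Teshima et al. (2020) proved approximation on compact sets, and Koehler, Mehta and Risteski (2021) proved Wasserstein approximation at bounded depth. These modes of approximation do not control the tails, where geometric ergodicity is decided and where Lipschitz flows are known to fail (Jaini et al., 2020). We know of no earlier theorem for the class (2) that bounds the density ratio on all of $\mathbb R^k$.

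Let $\rho$ be a density and let $q$ be a symmetric proposal density. The random-walk Metropolis algorithm has Dirichlet form and spectral gap

$$\mathcal E(v)=\frac12\iint\big(v(x)-v(x')\big)^2\min\{\rho(x),\rho(x')\}\,q(x-x')\,dx\,dx',\qquad \operatorname{Gap}(\rho,q)=\inf_v\frac{\mathcal E(v)}{\operatorname{Var}_\rho v},$$

where $v$ ranges over the nonconstant functions in $L^2(\rho)$.

By geometric ergodicity we mean geometric convergence in total variation from almost every starting point. It implies $\operatorname{Gap}(\rho,q)>0$ (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001). The converse holds when $q$ is normal, because the transition operator is then positive (Baxendale, 2005, Lemma 3.1). Directly from the definitions,

$$e^{-\varepsilon}\le\rho/\tilde\rho\le e^{\varepsilon}\quad\text{implies}\quad\operatorname{Gap}(\rho,q)\ge e^{-2\varepsilon}\operatorname{Gap}(\tilde\rho,q).\tag{4}$$

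We also use a special case of Theorem 1 of Andrieu et al. (2024).

**Theorem 1.** *If $\rho$ is the standard normal density on $\mathbb R^k$ and $q$ is the $N(0,I/(2k))$ density, then $\operatorname{Gap}(\rho,q)\ge3.6\times10^{-5}/k$.*

## 3 Variable Transformation Method

### 3.1 Coordinatewise and Layered Transformations

A map $h(\beta)=(h_1(\beta_1),\dots,h_k(\beta_k))$ is *coordinatewise* if each $h_j$ is an increasing homeomorphism of $\mathbb R$. We use only those for which $h(\beta)$ has a density. We call $h$ *smooth* if each $h_j$ is a $C^\infty$ diffeomorphism. We write $h_*f$ for the density obtained by transforming $f$ by $h$.

An *operation* is a map of $\mathbb R^k$ that changes one coordinate by one of the rules

$$x_j\leftarrow\psi(x_j),\qquad x_j\leftarrow x_j+x_i,\qquad x_j\leftarrow x_j-x_i,$$

where $i\ne j$ and $\psi$ is an increasing $C^\infty$ diffeomorphism of $\mathbb R$. A *word* is a composition of operations. Its *pattern* lists the rules and indices used, but not the functions $\psi$. The inverse of a word is a word of the same length. A word of length $L$ has the form (2), with matrices determined by its pattern.

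A set is *proper over coordinate $i$* if it meets every slab $\{|x_i|\le R\}$ in a bounded set. For $i\neq j$, a pair $(f,g)$ of positive continuous densities is a *move of type $(i,j)$* if

- the set $\{f\ne g\}$ is proper over coordinate $i$, and
- $f-g$ integrates to zero on every line parallel to axis $j$.

### 3.2 Supporting Lemmas

Part (a) of the first lemma combines known necessary conditions (Roberts and Tweedie, 1996; Jarner and Hansen, 2000). Fill and Janson (2026) prove bounds for linear functions related to part (b).

**Lemma 1.** *Suppose $\lambda=\operatorname{Gap}(\rho,q)>0$. Then*

*(a) there are $C,c>0$ with $\rho(x)\le Ce^{-c(|x_1|+\dots+|x_k|)}$ almost everywhere;*

*(b) $\lambda\le2/k$.*

*Proof.* Choose $r$ and $K$ so that $q$ gives probability at most $\lambda/4$ to $\{z:|z|>r\text{ or }q(z)>K\}$. Let $T(R)=\rho(\{|x|>R\})$. If $T(R)\le1/2$, testing with the indicator of this set gives

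$$\tfrac\lambda2T(R)\le T(R)-T(R+r)+\tfrac\lambda4T(R).$$

Hence $T$ decays exponentially. Let $\alpha(x)$ be the acceptance probability at $x$. For every set $B$ we have $\lambda\rho(B)(1-\rho(B))\le\int_B\alpha\rho$. Taking $B$ of small probability shows that $\alpha\ge\lambda$ almost everywhere on $\{\rho>0\}$. On the other hand,

$$\alpha(x)\le\frac\lambda4+\frac{K}{\rho(x)}\int_{|z|\le r}\rho(x+z)\,dz.$$

Together these prove (a).

By (a), $\rho$ has second moments. After an affine change of variable, which replaces $q$ by another symmetric density, we may assume that $X\sim\rho$ has mean zero and identity covariance. Testing with the $k$ coordinate functions gives

$$k\lambda\le\frac12\int|z|^2q(z)\int\min\{\rho(x),\rho(x+z)\}\,dx\,dz.$$

Bound the minimum by $\rho(x)$ where $\langle x,z\rangle\le-|z|^2/2$, and by $\rho(x+z)$ elsewhere. The inner integral is then at most $\Pr(|\langle X,z\rangle|\ge|z|^2/2)\le4/|z|^2$. This proves (b). □

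**Lemma 2.** *If $\pi$ is a positive continuous density with $\Lambda(\pi)<\infty$, there are integrable functions $a_j\ge0$ on $\mathbb R$ such that $\pi(x)\le\prod_ja_j(x_j)$ almost everywhere.*

*Proof.* Divide $[-N,N)$ into intervals $J_i$ of length $1/N$. For $\mathbf i=(i_1,\dots,i_k)$, let $p_{\mathbf i}>0$ be $N^{-k}$ times the infimum of $\pi$ on the cell $\prod_jJ_{i_j}$. Minimize $\sum_{j,i}\alpha_{j,i}$ over positive arrays subject to

$$\prod_j\alpha_{j,i_j}\ge p_{\mathbf i}\quad\text{for all }\mathbf i.$$

The minimum is attained, since an upper bound on the entries forces a positive lower bound on each. The constraints are linear in the variables $\log\alpha_{j,i}$. So there are Lagrange multipliers $\nu_{\mathbf i}\ge0$, vanishing unless the constraint for $\mathbf i$ is an equality, with

$$\alpha_{j,i}=\sum_{\mathbf i:\,i_j=i}\nu_{\mathbf i}.$$

On axis $j$, split $J_i$ into intervals of relative lengths $\nu_{\mathbf i}/\alpha_{j,i}$, one for each $\mathbf i$ with $i_j=i$ and $\nu_{\mathbf i}>0$. Let $B_{\mathbf i}$ be the product of the $k$ intervals assigned to $\mathbf i$. These boxes are separated, and

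$$\pi(B_{\mathbf i})\ge p_{\mathbf i}\prod_j\frac{\nu_{\mathbf i}}{\alpha_{j,i_j}}=\nu_{\mathbf i}^k.$$

Therefore $\sum_i\alpha_{j,i}=\sum_{\mathbf i}\nu_{\mathbf i}\le\Lambda(\pi)$ for each $j$.

Let $\mu_j^N$ have density $N\alpha_{j,i}$ on $J_i$. Its mass is at most $\Lambda(\pi)$. On each cell, the density of $\bigotimes_j\mu_j^N$ is at least the infimum of $\pi$ there. Along a subsequence, each $\mu_j^N$ converges vaguely to a finite measure $\mu_j$, and continuity of $\pi$ gives $\bigotimes_j\mu_j\ge\pi\,dx$. The absolutely continuous part of this product is the product of the absolutely continuous parts of the $\mu_j$. Take the $a_j$ to be their densities. □

The next two lemmas construct words. In both, $n=k-1$ and $\delta=1/(5k)$. The first uses coordinates as temporary storage, in the manner of Ben-Or and Cleve (1992).

**Lemma 3.** *(a) For $i\ne j$ and any $C^\infty$ function $a$, the shear $x_j\leftarrow x_j+a(x_i)$ is a word of length 6 whose pattern does not depend on $a$.*

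*(b) There is a $C^\infty$ function $\chi\ge0$ on $\mathbb R^n$, of period 1 in each variable, with the following properties. It vanishes whenever some coordinate is within $\delta$ of an integer. It satisfies*

$$\sum_{c=1}^k\chi(u_1-c/k,\dots,u_n-c/k)\ge4\quad\text{for all }u.\tag{5}$$

*The map $(u,y)\mapsto(u,y+\chi(u))$ is a word of length $O(k)$.*

*Proof.* Let $\psi_2'=1+(a')^2$ and $\psi_1=\psi_2+a$. Both are increasing diffeomorphisms. Apply $\psi_1$ to $x_i$, add the result to $x_j$, and undo $\psi_1$. Then do the same with $\psi_2$ and subtraction. This proves (a).

For (b), let $\Phi'$ be smooth and 1-periodic, with values in $[0,1]$, vanishing exactly at the points within $2\delta$ of an integer. Define

$$B_0=\delta,\qquad B_p=\Phi(u_p+B_{p-1})-\Phi(u_p)\quad(1\le p\le n).$$

These functions are periodic, and $0\le B_p\le B_{p-1}\le\delta$. If some $u_p$ is within $\delta$ of an integer, then $B_p=0$ and so $B_n=0$. If every $u_p$ is more than $2\delta$ from the integers, then $B_n>0$.

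Since $4\delta<1/k$, a real number is within $2\delta$ of $\mathbb Z+c/k$ for at most one $c\in\{1,\dots,k\}$. There are only $k-1$ coordinates. Hence the sum in (5), with $B_n$ in place of $\chi$, is everywhere positive. By periodicity, a constant multiple $\chi$ of $B_n$ satisfies (5).

Write $u_k=y$. For $m\le k$, let $E_m$ be the following word.

1. For $p=m,m-1,\dots,2$, subtract $\Phi$ of coordinate $p-1$ from coordinate $p$.
2. Add $\delta$ to coordinate 1.
3. For $p=2,\dots,m$, add $\Phi$ of the current coordinate $p-1$ to coordinate $p$.

By induction on $p$, $E_m$ replaces $u_p$ by $u_p+B_{p-1}$ for each $p\le m$. Thus $E_n^{-1}\circ E_k$ adds $B_n$ to $y$ and changes nothing else. Conjugating by a dilation of $y$ supplies the constant multiple. □

The next lemma is the main step. It borrows three ideas. The $k$ staggered grids come from Kolmogorov (1957). Storing many functions in disjoint windows of one function appears in Maiorov and Pinkus (1999) and Teshima et al. (2020). The commutator in Step 2 adapts the repetition argument of Anderson (1958) and Mather (1971). The difficulty is to control the Jacobian while passing between windows, and at all distances from the origin. Formula (8) does both.

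**Lemma 4.** *For each type $(i,j)$ there is a pattern of length $O(k^3)$ with the following property. For every move $(f,g)$ of that type and every $\varepsilon>0$, some word $H$ with that pattern satisfies $e^{-\varepsilon}\le H_*f/g\le e^{\varepsilon}$ everywhere.*

*Proof.* Relabel the coordinates so that $(i,j)=(1,k)$, and write points as $(x,y)\in\mathbb R^n\times\mathbb R$. We repeatedly use one elementary fact. If all sufficiently small values of a positive tolerance work uniformly for $x$ in each compact set, then the tolerance can be chosen as a positive continuous function of $x$.

*Step 1: normalization.* If $V$ is a word and $H$ works for $(V_*f,V_*g)$, then $V^{-1}HV$ works for $(f,g)$. Let $S=\{f\ne g\}$. Choose a smooth function $R\ge1$ such that $|(x,y)|\le R(x_1)$ on $S$. Let $V$ consist of the maps

$$y\leftarrow\operatorname{arsinh}\big(y+9R(x_1)\big)-\operatorname{arsinh}\big(9R(x_1)\big)+\tfrac34,\qquad x_p\leftarrow x_p+R(x_1)+x_1^2\quad(2\le p\le n).$$

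By Lemma 3(a), $V$ is a word with a fixed pattern of length $O(k)$. It maps lines parallel to the $y$-axis to such lines, so it preserves the vanishing of the line integrals of $f-g$.

The derivative of $\operatorname{arsinh}$ on $[8R,10R]$ is at most $1/(8R)$. Hence on $V(S)$ we have $y\in[5/8,7/8]$, and also $x_p\ge x_1^2$ for $p\ge2$. We may therefore assume that

$$S\subset\mathbb R^n\times[5/8,7/8],\quad\text{and }S\text{ is proper over each of }x_1,\dots,x_n.\tag{6}$$

Let $S'$ be the projection of $S$ on $\mathbb R^n$.

Let $r$ be 2 plus the maximum of the sum in (5), and let $I=[-r,r]$. Let $\mathcal D$ be the group of increasing $C^1$ diffeomorphisms of $\mathbb R$ that are the identity outside $I$, with metric $d(A,B)=\sup|A'-B'|$. Composition and inversion are continuous in $\mathcal D$. The error

$$e(x,A)=\sup_y\left|\log\frac{g(x,A(y))\,A'(y)}{f(x,y)}\right|$$

is continuous on $\mathbb R^n\times\mathcal D$, because only $y\in I$ contributes. It suffices to find a word $H(x,y)=(x,H_x(y))$ with $H_x\in\mathcal D$ and $e(x,H_x)<\varepsilon$ for all $x$.

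Define $T_x$ on $[0,1]$ by $\int_0^{T_x(y)}g(x,t)\,dt=\int_0^yf(x,t)\,dt$, and let it be the identity elsewhere. By (6) and the vanishing line integrals, $T_x$ is the identity outside $[5/8,7/8]$. The map $x\mapsto T_x\in\mathcal D$ is continuous, $e(x,T_x)=0$, and $T_x$ is the identity for $x\notin S'$.

*Step 2: approximation by a commutator.* Fix a smooth $\kappa\in\mathcal D$ that is the identity outside $[-2,2]$ and equals $y/2$ on $[0,1]$. For $\tau>0$ and $m\ge0$, put

$$T_{x,m}(y)=y+\max\{1-m\tau,0\}\,\big(T_x(y)-y\big),\qquad D_m=[2^{-m-1},2^{-m}].$$

Let $W_{x,\tau}(y)=2^{-m}T_{x,m}(2^my)$ on each $D_m$, and let $W_{x,\tau}$ be the identity elsewhere. Only the pieces with $m<1/\tau$ can differ from the identity. So $W_{x,\tau}\in\mathcal D$, and it depends continuously on $(x,\tau)$.

Write $[W,\kappa]=W\kappa W^{-1}\kappa^{-1}$. The map $[W_{x,\tau},\kappa]$ agrees with $T_x$ outside $[0,1/2]$. On $D_m$, for $m\ge1$, it is

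$$y\mapsto2^{-m}\big(T_{x,m}\circ T_{x,m-1}^{-1}\big)(2^my).$$

The derivative of this map is the ratio $T_{x,m}'/T_{x,m-1}'$ at a common point. Hence

$$d\big([W_{x,\tau},\kappa],T_x\big)\le\tau\,\frac{\sup|T_x'-1|}{\inf T_x'}.$$

We can therefore choose a positive continuous $\tau(x)$ so that $W_x=W_{x,\tau(x)}$ satisfies

$$e(x,[W_x,\kappa])<\varepsilon\quad\text{for all }x.\tag{7}$$

The map $W_x$ is continuous in $x$ and is the identity outside $[0,1]$. For $x\notin S'$ it is the identity everywhere.

*Step 3: a telescoping product.* Let $\kappa_s(y)=s+\kappa(y-s)$. For increasing diffeomorphisms $U_1,\dots,U_k$ of $\mathbb R$, and for $s$ in the compact set $\Sigma=[0,r-2]^{k-1}\times[4,r-2]$, put $s_0=0$ and

$$\Gamma(U,s)=\big(U_1\kappa_{s_0}\kappa_{s_1}^{-1}U_1^{-1}\big)\big(U_2\kappa_{s_1}\kappa_{s_2}^{-1}U_2^{-1}\big)\cdots\big(U_k\kappa_{s_{k-1}}\kappa_{s_k}^{-1}U_k^{-1}\big)\,\kappa_{s_k}\kappa^{-1}.\tag{8}$$

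This product has three properties.

(i) If $s_c=s_{c-1}$, it does not depend on $U_c$.

(ii) It depends on $U_c$ only through the restriction of $U_c$ to $I$. Indeed, $\kappa_{s_{c-1}}\kappa_{s_c}^{-1}$ is the identity outside $I$, so the $c$th factor is the identity outside $U_c(I)$.

(iii) If every $U_c$ equals $W_x$, it equals $[W_x,\kappa]$. Indeed, it telescopes to $W_x\kappa\kappa_{s_k}^{-1}W_x^{-1}\kappa_{s_k}\kappa^{-1}$. Since $s_k\ge4$, the maps $\kappa_{s_k}$ and $W_x$ have disjoint supports and commute.

The map $\Gamma:\mathcal D^k\times\Sigma\to\mathcal D$ is continuous. By (iii), (7) and compactness, there is a positive continuous $\eta(x)$ such that

$$e(x,\Gamma(U,s))<\varepsilon\quad\text{whenever }s\in\Sigma,\ U_c\in\mathcal D\text{ and }d(U_c,W_x)<\eta(x)\text{ for all }c.\tag{9}$$

*Step 4: a grid.* We construct an increasing smooth diffeomorphism $\xi$ of $\mathbb R$ such that

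$$d(W_x,W_{\bar x})<\eta(x)/2\quad\text{whenever }|\xi(x_p)-\xi(\bar x_p)|\le1\text{ for all }p.\tag{10}$$

Choose a positive continuous $\zeta(x)$ such that the first inequality in (10) holds when $|x-\bar x|_\infty\le\zeta(x)$. Let $Z$ be the set of points at sup-distance at most 1 from $S'$. By (6), the sets

$$Z_t=\{x\in Z:\min_p|x_p|\le|t|+1\}$$

are bounded, and they increase with $|t|$. So we can choose $\xi$ with $\xi'(t)\ge1$ and $\xi'(t)\ge1/\zeta(x)$ for all $x\in Z_t$.

Suppose $x$ and $\bar x$ are as in (10). Then $|x-\bar x|_\infty\le1$. If $x\notin Z$, both $W_x$ and $W_{\bar x}$ are the identity. If $x\in Z$, then $x\in Z_t$ for every $t$ between $x_p$ and $\bar x_p$, so $|x_p-\bar x_p|\le\zeta(x)$ for each $p$. This proves (10).

For $c\in\{1,\dots,k\}$ and $\mathbf i\in\mathbb Z^n$, define the cell

$$Q_{c,\mathbf i}=\{x:\ i_p+\delta\le\xi(x_p)-c/k\le i_p+1-\delta\text{ for all }p\}.$$

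Choose $\bar x$ in this compact set and mollify $W_{\bar x}$ with a sufficiently narrow even kernel. By (10), this gives a smooth $W_{c,\mathbf i}\in\mathcal D$ with

$$d(W_{c,\mathbf i},W_x)<\eta(x)\quad\text{for all }x\in Q_{c,\mathbf i}.\tag{11}$$

*Step 5: the word.* Choose distinct powers of two $\alpha_{p,i}\ge 1$, indexed by $1\le p\le n$ and $i\in\mathbb Z$. Let $b_p$ be a smooth function equal to $3r\alpha_{p,i}$ on $[i+\delta,i+1-\delta]$ for each $i$. Put

$$a_c(x)=\sum_pb_p\big(\xi(x_p)-c/k\big).$$

On $Q_{c,\mathbf i}$ this function has a constant value $a_{\mathbf i}$. By uniqueness of binary expansions, the $a_{\mathbf i}$ are distinct multiples of $3r$. So the windows $a_{\mathbf i}+I$ are disjoint and locally finite.

Let $\Psi_c(y)=a_{\mathbf i}+W_{c,\mathbf i}(y-a_{\mathbf i})$ on each window, and let $\Psi_c$ be the identity elsewhere. This is an increasing smooth diffeomorphism of $\mathbb R$. Define

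$$U_{c,x}(y)=\Psi_c\big(y+a_c(x)\big)-a_c(x),\qquad s_c(x)=\sum_{c'=1}^c\chi\big(\xi(x_1)-c'/k,\dots,\xi(x_n)-c'/k\big),$$

and let $H_x=\Gamma\big((U_{c,x})_c,s(x)\big)$. By (5) and the choice of $r$, we have $s(x)\in\Sigma$.

Fix $x$ and $c$. If $x$ lies in a cell $Q_{c,\mathbf i}$, then $U_{c,x}=W_{c,\mathbf i}$ on $I$. By (ii), we may replace $U_{c,x}$ by $W_{c,\mathbf i}$ without changing $H_x$. If $x$ lies in no such cell, Lemma 3(b) gives $s_c(x)=s_{c-1}(x)$. By (i), we may then replace $U_{c,x}$ by $W_x$. After making these replacements for all $c$, we see that $H_x\in\mathcal D$, and (9) and (11) give $e(x,H_x)<\varepsilon$.

Finally, (8) expresses $H(x,y)=(x,H_x(y))$ as a composition of $O(k)$ maps in a fixed order. Each one applies $\kappa^{\pm1}$ or $\Psi_c^{\pm1}$ to $y$, or adds $\pm a_c(x)$ or $\pm s_c(x)$ to $y$. Adding $a_c$ is a word of length $O(k)$ by Lemma 3(a). Adding one term of $s_c$ is the word of Lemma 3(b) conjugated by a smooth coordinatewise map, so adding $s_c$ has length $O(k^2)$. The total length is $O(k^3)$, and the pattern does not depend on $f$, $g$ or $\varepsilon$. □

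### 3.3 When One Transformation Suffices

**Theorem 2.** *For a positive continuous density $\pi_\beta$, the following are equivalent.*

*(a) For some coordinatewise $h$ and some symmetric proposal density, the random-walk Metropolis algorithm for $\pi_\gamma$ is geometrically ergodic.*

*(b) $\Lambda(\pi_\beta)<\infty$.*

*(c) $\pi_\beta(\beta)\le\prod_ja_j(\beta_j)$ almost everywhere, for some integrable functions $a_j\ge0$.*

*(d) For some coordinatewise $h$, the algorithm for $\pi_\gamma$ is geometrically ergodic with every centered normal proposal density.*

*In (a) or (d), $h$ can be taken smooth if and only if (c) holds with continuous $a_j$.*

*Proof.* Clearly (d) implies (a). Lemma 2 shows that (b) implies (c).

Assume (a). A coordinatewise map takes separated boxes to separated boxes, so $\Lambda(\pi_\beta)=\Lambda(\pi_\gamma)$. Take $C$ and $c$ from Lemma 1(a), and let $\mu(dt)=e^{-c|t|}dt$. For separated boxes $B_i=\prod_jJ_{ij}$, Hölder's inequality gives

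$$\sum_i\pi_\gamma(B_i)^{1/k}\le C^{1/k}\prod_j\Big(\sum_i\mu(J_{ij})\Big)^{1/k}\le\frac{2C^{1/k}}{c}.$$

This proves (b). If $h$ is smooth, Lemma 1(a) also gives (c) with the continuous functions $a_j=C^{1/k}h_j'e^{-c|h_j|}$.

Assume (c). We may enlarge the $a_j$ so that they are positive, and also smooth if they were continuous. Let $F_j$ be the distribution function of the normalized $a_j$, rescaled to map $\mathbb R$ onto $(-1,1)$. Then $(F_j(\beta_j))_j$ has a density $p$ on $(-1,1)^k$ with $0<p\le C$ almost everywhere, for some $C$.

Let $b$ be a smooth even probability density that is positive exactly on $(-1,1)$. We will choose weights $w_i>0$ with $w_0=1$, $w_1=1/4$ and $\sum_{i\ge1}w_i=1/2$. Define

$$\psi(0)=0,\qquad\psi'(t)=\sum_{i\in\mathbb Z}w_{|i|}\,b(t-i).$$

Then $\psi$ is a smooth diffeomorphism of $\mathbb R$ onto $(-1,1)$. Put $h_j=\psi^{-1}\circ F_j$, which is smooth when $a_j$ is. The transformed density

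$$\rho(\gamma)=p\big(\psi(\gamma_1),\dots,\psi(\gamma_k)\big)\prod_j\psi'(\gamma_j)$$

is bounded.

Suppose $w_0,\dots,w_m$ have been chosen, where $m\ge1$. They determine $\rho$ on $K_m=[-m,m]^k$. Choose $\ell_m>0$ so that $\{\gamma\in K_m:\rho(\gamma)<\ell_m\}$ has volume at most $1/2$. For $|\gamma|_\infty\ge m+2$ we have

$$\rho(\gamma)\le C(2\sup b)^k\sum_{i\ge m+2}w_i.$$

Choose $w_{m+1}$ to use almost all of the remaining weight. We can make the last sum positive, smaller than $1/m$, and so small that

$$\rho(\gamma)\le8^{-k-1}\ell_m\quad\text{for }|\gamma|_\infty\ge m+2.\tag{12}$$

This completes the definition of $h$.

Let $q$ be normal and let $q_0$ be its minimum on $K_6$. Let $v\in L^2(\rho)$, and subtract a constant so that $\int_{K_3}v\rho=0$. Since $\min\{\rho(\gamma),\rho(\gamma')\}\ge\rho(\gamma)\rho(\gamma')/\sup\rho$,

$$\mathcal E(v)\ge\frac{q_0\,\rho(K_3)}{\sup\rho}\int_{K_3}v^2\rho.\tag{13}$$

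Now let $m+2\le|\gamma|_\infty<m+3$ with $m\ge1$. Some unit cube in $K_m$ lies within sup-distance 4 of $\gamma$. By (12), on at least half of that cube we have $\rho(\gamma)\le8^{-k-1}\rho(\gamma')$. Average the inequality $v(\gamma)^2\le2(v(\gamma)-v(\gamma'))^2+2v(\gamma')^2$ over those $\gamma'$ to get

$$v(\gamma)^2\rho(\gamma)\le4\int_{|\gamma'-\gamma|_\infty\le4}\Big[\big(v(\gamma)-v(\gamma')\big)^2\min\{\rho(\gamma),\rho(\gamma')\}+8^{-k-1}v(\gamma')^2\rho(\gamma')\Big]d\gamma'.$$

Integration over $\gamma\notin K_3$ gives

$$\int_{\mathbb R^k\setminus K_3}v^2\rho\le\frac8{q_0}\mathcal E(v)+\frac12\int v^2\rho.$$

With (13), this bounds $\int v^2\rho$ by a constant times $\mathcal E(v)$. So the gap is positive, and (d) follows. □

Linear preconditioning does not remove the obstruction.

**Corollary 1.** *For each $k\ge2$ there is a positive continuous density for which no map $A_2\circ G\circ A_1$, with $G$ coordinatewise and $A_1,A_2$ invertible linear maps, gives a geometrically ergodic random-walk Metropolis algorithm.*

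*Proof.* Let $z_m=(m,m^2,\dots,m^k)$. Take the mixture of the laws $N(z_m,m^{-2}I)$, $m\ge1$, with weights proportional to $m^{-k}$. The map $A_2$ only changes the proposal, so we may ignore it.

Under the law of $A_1\beta$, the cube with center $A_1z_m$ and half-side $\|A_1\|/m$ has probability at least a constant times $m^{-k}$. Each coordinate of $A_1z_m$ is a nonconstant polynomial in $m$, so these cubes are separated for large $m$. The sum in (1) is therefore unbounded, and Theorem 2 applies. □

### 3.4 Transforming One Positive Continuous Density to Another

**Theorem 3.** *For each $k\ge2$ there are invertible matrices $A_1,\dots,A_L$, with $L\le C_0k^4$ for an absolute constant $C_0$, with the following property. For any positive continuous densities $f,g$ on $\mathbb R^k$ and any $\varepsilon>0$, there are smooth coordinatewise maps $G_1,\dots,G_L$ such that the map $h$ in (2) satisfies*

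$$e^{-\varepsilon}\le h_*f/g\le e^{\varepsilon}\quad\text{on all of }\mathbb R^k.$$

*The matrices may be taken orthogonal.*

*Proof.* We connect $f$ to $g$ by $4k-2$ moves and four fixed words of length $O(k)$. Their types and order will not depend on $f$ or $g$. This suffices, because a bound on the ratio of two densities is preserved when both are transformed by the same map. The errors from Lemma 4 therefore add, and we may apply it to each move with tolerance $\varepsilon/(4k)$.

Fix a continuous probability density $\omega$ supported in $[-1,1]$. We first describe a procedure called flattening. Suppose $b+v$ is a density, where $b$ is positive and continuous, and $v\ge0$ is continuous with support proper over coordinate 1. Put $v_k=v$, and for $j<k$ put

$$v_j(x)=\int v(x_1,\dots,x_j,t)\,dt\ \prod_{l>j}\omega(x_l).$$

Each $v_j$ is continuous, with support proper over coordinate 1. For $j\ge2$, the pair $(b+v_j,b+v_{j-1})$ is a move of type $(1,j)$. Thus $k-1$ moves replace $v$ by its first marginal times $\prod_{l\ge2}\omega(x_l)$.

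Now let $b=\min\{f,g\}/2$ and $x'=(x_2,\dots,x_k)$. Split $f-b=v_-+v_+$ into nonnegative continuous functions, supported respectively in

$$\{x_1+|x'|^2\le1\}\quad\text{and}\quad\{x_1+|x'|^2\ge0\}.$$

The first set is proper over coordinate 1. The shear $V(x)=(x_1+2|x'|^2,x')$ is a word of length $O(k)$. It maps the second set onto $\{x_1\ge|x'|^2\}$, which is also proper over coordinate 1.

Apply $V$, flatten $V_*v_+$ while leaving $V_*(b+v_-)$ fixed, and apply $V^{-1}$. The result is $b+v_-+\tilde v$, where $\tilde v$ is supported in the tube $\{|x'|_\infty\le1\}$. We may now flatten $v_-+\tilde v$. After $2(k-1)$ moves in all, we reach

$$b+m(x_1)\prod_{l\ne1}\omega(x_l).\tag{14}$$

Here $m\ge0$ is continuous and has integral $\mu=1-\int b$. It has positive mass on every left half-line because of $v_-$, and on every right half-line because of $\tilde v$.

The same construction, with coordinates 1 and 2 exchanged, connects $g$ to

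$$b+\tilde m(x_2)\prod_{l\ne2}\omega(x_l).\tag{15}$$

Moves can be reversed, so it remains to connect (14) to (15).

Let $F(s)=\int_{-\infty}^sm$ and $\tilde F(t)=\int_{-\infty}^t\tilde m$. Both map $\mathbb R$ onto $(0,\mu)$. Take a locally finite partition of unity $(\theta_i)$ on $(0,\mu)$ by nonzero continuous functions with compact support, and set

$$w(s,t)=m(s)\,\tilde m(t)\sum_i\frac{\theta_i(F(s))\,\theta_i(\tilde F(t))}{\int\theta_i}.$$

This function is continuous and nonnegative, with marginals $m$ and $\tilde m$. When $s$ is bounded, only finitely many terms contribute. Then $\tilde F(t)$ stays in a compact subset of $(0,\mu)$ on the support of $w$, so $t$ is bounded. The same holds with $s$ and $t$ exchanged.

Hence the density $b+w(x_1,x_2)\prod_{l\ge3}\omega(x_l)$ is joined to (14) by a move of type $(1,2)$, and to (15) by a move of type $(2,1)$. This completes the chain.

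For the last assertion, take the singular value decomposition of each $A_l$. Its diagonal factor is a smooth coordinatewise map, so this at most doubles $L$. □

### 3.5 Geometric Ergodicity after a Layered Transformation

Call $h$ *layered* if it has the form (2), with the matrices of Theorem 3 and smooth coordinatewise maps $G_l$.

**Theorem 4.** *Let $\pi_\beta$ be a positive continuous density on $\mathbb R^k$, $k\ge2$.*

*(a) Let $q$ be the $N(0,I/(2k))$ density. For some layered $h$, the random-walk Metropolis algorithm for $\pi_\gamma$ is geometrically ergodic and*

$$\operatorname{Gap}(\pi_\gamma,q)\ge3\times10^{-5}/k.$$

*(b) For every symmetric proposal density $q$, the supremum of $\operatorname{Gap}(\pi_\gamma,q)$ over layered $h$ equals its supremum over all $C^1$ diffeomorphisms $h$ of $\mathbb R^k$. It is at most $2/k$.*

*Proof.* For (a), apply Theorem 3 with $g$ standard normal and $\varepsilon=1/20$, and use (4) and Theorem 1.

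For (b), let $\tilde h$ be a $C^1$ diffeomorphism. Apply Theorem 3 with $g=\tilde h_*\pi_\beta$, use (4), and let $\varepsilon\to0$. The upper bound is Lemma 1(b). □

The freedom to choose whole functions in (2) cannot be replaced by finitely many real parameters. Let $h_\theta$, $\theta\in\mathbb R^p$, be $C^1$ diffeomorphisms whose Jacobian determinant is jointly continuous in $(\theta,\beta)$. Take distinct points $z_m\to\infty$. Using narrow peaks, choose a positive continuous density with

$$\pi_\beta(z_m)\ge m\sup_{|\theta|\le m}|\det\nabla h_\theta(z_m)|.$$

For every $\theta$ the transformed density is continuous and unbounded, so Lemma 1(a) rules out geometric ergodicity.

By Corollary 1 and Theorem 4, the least number of coordinatewise layers that gives geometric ergodicity for every positive continuous target lies between 2 and $C_0k^4$. We have not determined it.

## 4 Application to Multinomial Logit Regression

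### 4.1 The Model

Let $M$ be a model matrix with $k\ge2$ columns and one row $M_{l\cdot}$ for each response category. Given counts $y_l\ge0$, the likelihood is

$$\mathcal L(\beta)=\prod_lp_l(\beta)^{y_l},\qquad p_l(\beta)=\frac{e^{M_{l\cdot}\beta}}{\sum_{l'}e^{M_{l'\cdot}\beta}}.$$

Independent multinomial observations contribute a product of such factors. In either case $\mathcal L$ is continuous and $0<\mathcal L\le1$.

Johnson and Geyer (2010) treated the conjugate prior, with an identifiable model and a positive count in every cell after adding the prior counts. Here we allow empty cells and any model matrix.

### 4.2 Results for the Posterior

**Theorem 5.** *Suppose the prior density is positive and continuous on $\mathbb R^k$, and the posterior $\pi_\beta$ is proper.*

*(a) Some layered transformation and normal proposal give a geometrically ergodic algorithm with spectral gap at least $3\times10^{-5}/k$.*

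*(b) If the prior is proper with independent coordinates, one smooth coordinatewise transformation gives geometric ergodicity for every normal proposal.*

*(c) There are a proper prior and a data set for which no coordinatewise transformation gives geometric ergodicity with any symmetric proposal density.*

*Proof.* Part (a) is Theorem 4. For (b), the bound $\mathcal L\le1$ gives condition (c) of Theorem 2 with continuous factors.

For (c), take $k=2$ and three categories with $M\beta=(\beta_1,\beta_2,0)^T$. Let the prior density be proportional to

$$\frac1{(1+\beta_1^2)\big(1+(\beta_2-\beta_1)^2\big)},$$

and suppose $y_3=0$. The squares $B_m=[m,m+1)^2$, $m\ge1$, are separated. On each of them $p_1,p_2\ge1/(2+e)$, so $\pi_\beta(B_m)\ge c/m^2$ for some $c>0$. Hence $\sum_m\pi_\beta(B_m)^{1/2}=\infty$, and Theorem 2 applies. □

In this last example, suppose instead that every cell contains an observation. Then $\mathcal L\le\min_lp_l\le e^{-(|\beta_1|+|\beta_2|)/2}$, and Theorem 2 shows that one smooth coordinatewise transformation suffices. A single empty cell can therefore decide whether one layer is enough. Part (a) applies in both cases, with the same bound on the spectral gap.
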